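# The Nullity of the Second Variation in Fractional Difference Problems of the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many directions the second variation of a fractional difference problem on $N$ steps can leave undecided. For regular problems of integer order the answer is one. Let the left and right differences $v,w$ have the same order $\alpha\in(0,1)$, and let the Lagrangian be $F(t,v,w)$ plus a term linear in the state. If $F_{vw}$ does not vanish, the nullity is at most $\sqrt{4N+1}$, and for $N\ge6$ the largest odd integer not exceeding this bound is attained. If instead the Hessians of $F$ are nonzero and positive semidefinite, the largest nullity is exactly the largest $d$ with $d(d+1)\le N$. Both constructions work for every $\alpha\in(0,1)$. For Lagrangians with quadratic dependence on the state, any order of the right difference, and $N\ge6$, we construct problems with $\lfloor\sqrt{2N/3}\rfloor$ independent minimizers.

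## 1. Introduction

The calculus of fractional differences was developed by Miller and Ross [14] and by Atici and Eloe [2]. Bastos, Ferreira and Torres [3] built a calculus of variations on it. They proved an Euler–Lagrange equation and a Legendre condition for Lagrangians containing a left and a right difference. Later papers treat an arbitrary step [4], explicit solutions [9], and other differences [1]. In continuous time, Legendre conditions for a one-sided derivative are studied in [5, 13, 18].

The Legendre condition of [3] comes from the diagonal of the second variation. In the classical discrete theory the next step is Jacobi's equation, a three-term recurrence [12]. For a regular problem it has, up to scale, at most one solution vanishing at both ends. Thus at most one direction escapes the second order test. We know of no earlier result on the size of this space for the problems of [3].

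Our purpose is to determine how much of the classical statement can be recovered. Suppose that both orders equal $\alpha\in(0,1)$ and that the Lagrangian is $F(t,v,w)+\gamma(t)u$. The three examples of [3] have this form when their orders agree. Put

$$d(N)=\Big\lfloor \tfrac12\big(\sqrt{4N+1}-1\big)\Big\rfloor=\max\{d: d(d+1)\le N\}.$$

If $F_{vw}\ne0$, the nullity is at most $\sqrt{4N+1}$, and it can reach $2d(N)+1$ when $N\ge 6$. In particular, the bound is attained whenever it is an integer at least $5$. If the Hessians of $F$ are nonzero and positive semidefinite, the largest nullity is exactly $d(N)$. When $N=d(d+1)$, we also count the squares of linear forms that attain it. None of these answers depends on $\alpha$. For general Lagrangians and unequal orders we give a lower bound of order $\sqrt N$, but no matching upper bound.

Section 2 fixes the notation and states the reality theorem on which the sharp constructions rest. Section 3 contains the results and their proofs. Section 4 gives two examples, the second of which concerns multipoint versions of the Legendre condition. Section 5 lists what remains open.

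## 2. Preliminaries

Let $N\ge2$, $\mathbb T=\{0,\dots,N\}$ and $\mathbb T^\kappa=\{0,\dots,N-1\}$. Put $c_j^\alpha=(-1)^j\binom\alpha j$ for $j\ge0$, and $c^\alpha_j=0$ for $j<0$. We write $c_j=c_j^\alpha$ and $\mu=1-\alpha$. For $\alpha,\beta\in(0,1]$, expanding the definitions in [3] gives

$${}_0\Delta_t^\alpha y(t)=\sum_{s=0}^{N}c^\alpha_{t+1-s}\,y(s),\qquad {}_t\Delta_N^\beta y(t)=\sum_{s=0}^{N}c^\beta_{s-t}\,y(s),\qquad t\in\mathbb T^\kappa .$$

Problem (P) is

$$\mathcal L(y)=\sum_{t=0}^{N-1}L\big(t,y(t+1),{}_0\Delta_t^\alpha y(t),{}_t\Delta_N^\beta y(t)\big)\longrightarrow\min,\qquad y(0)=A,\quad y(N)=B,$$

where $L(t,u,v,w)$ is of class $C^2$ in $(u,v,w)$. An *extremal* is a solution of the Euler–Lagrange equation and the boundary conditions, that is, a critical point of (P).

Let $\mathcal V$ be the $(N-1)$-dimensional space of functions $\eta$ on $\mathbb T$ with $\eta(0)=\eta(N)=0$. We use the linear forms

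$$u_t=\eta(t+1),\qquad v_t={}_0\Delta_t^\alpha\eta(t),\qquad w_t={}_t\Delta_N^\beta\eta(t).$$

**Definition 2.1.** The *second variation* at $y$ is the quadratic form $\mathcal J(\eta)=\frac{d^2}{d\varepsilon^2}\mathcal L(y+\varepsilon\eta)|_{\varepsilon=0}$ on $\mathcal V$. The elements of the kernel of its symmetric matrix are the *Jacobi fields*. The dimension of this kernel is the *nullity*.

Most of our results assume

$$0<\alpha=\beta<1,\qquad L(t,u,v,w)=F(t,v,w)+\gamma(t)u. \tag{H}$$

**Remark 1.** For $\alpha=\beta=1$ the matrix of $\mathcal J$ is tridiagonal. If the entries next to the diagonal are nonzero, the nullity is at most one. The same holds at order zero, where the two differences become $y(t+1)$ and $y(t)$. There $F$ is a general classical discrete Lagrangian, and $F_{vw}\ne0$ is its usual regularity condition.

From now on $0<\alpha<1$. Let $\mathcal P_n$ be the real polynomials of degree at most $n$, and put

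$$f^{[l]}(x)=f(x+l\mu),\qquad \omega(x)=\prod_{t=0}^{N-1}(x-t).$$

The *Casoratian* $W(f_1,\dots,f_r)$ is the determinant with rows $(f_1^{[l]},\dots,f_r^{[l]})$, $l=0,\dots,r-1$. The empty Casoratian is $1$. If the $f_i$ have distinct degrees $n_i$, then

$$\deg W(f_1,\dots,f_r)=\sum_i n_i-\binom r2. \tag{1}$$

Indeed, after the rows are replaced by iterated differences, the leading coefficient is a nonzero multiple of a Vandermonde determinant. So independent polynomials have a nonzero Casoratian, and

$$\deg W(f_1,\dots,f_r)\le r(n+1-r)\quad\text{if all }\deg f_i\le n. \tag{2}$$

For a space $V$ of polynomials, $W(V)$ denotes the monic multiple of the Casoratian of a basis.

The next result is due to Mukhin, Tarasov and Varchenko. It is [15, Theorem 2.1(1)] with all bases equal to $1$, after rescaling the variable.

**Theorem 2.2 ([15]).** *Let $V$ be a finite-dimensional space of complex polynomials. If the roots of $W(V)$ are real, simple, and at mutual distances at least $\mu$, then $V$ has a basis of real polynomials.*

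## 3. Main Results

We first identify variations with polynomials, in such a way that the two differences become the values at $t$ and $t+\mu$. The basis used is of the Pólya type familiar in geometric design [11]. The upper bounds then come from counting zeros of determinants. Lemma 3.4 is a difference version of the Wronskian count of Eisenbud and Harris [8], and the number in Theorem 3.9 is Castelnuovo's [6]. The Casoratian identities below are of a standard kind (cf. [16]), and we prove those we need.

### 3.1. Variations as Polynomials

For $1\le s\le M$ put

$$\phi_s(x)=\prod_{j=0}^{s-2}(x-\mu-j)\prod_{j=s+1}^{M}(x-j)\in\mathcal P_{M-1}.$$

These polynomials satisfy

$$(x+\alpha-s)\,\phi_s(x)=(x-s-1)\,\phi_{s+1}(x),\qquad 1\le s<M. \tag{3}$$

**Lemma 3.1.** *There are nonzero numbers $\lambda_t,\lambda'_t$, independent of $s$, such that*

$$\phi_s(t+\mu)=\lambda_t\,c_{t+1-s}\quad(t=0,1,2,\dots),\qquad \phi_s(t)=\lambda_t'\,c_{s-t}\quad(t=0,\dots,M).$$

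*If $M=N-1$ and $\beta=\alpha$, then $\eta\mapsto f=\sum_s\eta(s)\phi_s$ is an isomorphism of $\mathcal V$ onto $\mathcal P_{N-2}$, and*

$$f(t+\mu)=\lambda_tv_t,\qquad f(t)=\lambda'_tw_t,\qquad t\in\mathbb T^\kappa. \tag{4}$$

*Proof.* We have $jc_j=(j-1-\alpha)c_{j-1}$ for every integer $j$. Hence $s\mapsto c_{t+1-s}$ solves (3) with $x=t+\mu$, and $s\mapsto c_{s-t}$ solves (3) with $x=t$.

In the first case $x-s-1\neq0$, so a solution is determined by its first term. Both $\phi_1(t+\mu)$ and $c_t$ are nonzero. In the second case $x+\alpha-s\ne0$, so a solution is determined by its last term. Both $\phi_M(t)$ and $c_{M-t}$ are nonzero. This proves the two formulas, and (4) follows.

If $f=0$, then all $v_t$ vanish. Since $c_0=1$, this gives $\eta=0$. Both spaces have dimension $N-1$. ∎

Under (H) we identify $\eta$ with $f$. The second variation becomes

$$\mathcal J(f)=\sum_{t=0}^{N-1}\big[P_tf(t)^2+2Q_tf(t)f(t+\mu)+R_tf(t+\mu)^2\big], \tag{5}$$

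where $P_t=F_{ww}/\lambda_t'^2$, $Q_t=F_{vw}/(\lambda_t\lambda_t')$ and $R_t=F_{vv}/\lambda_t^2$, evaluated along $y$. Every form (5) arises at the extremal $y=0$ of a quadratic $F$, with $A=B=0$ and $\gamma=0$.

**Lemma 3.2 (The Jacobi system).** *A polynomial $f\in\mathcal P_{N-2}$ is a Jacobi field of (5) if and only if there is $g\in\mathcal P_N$ such that, for all $t\in\mathbb T^\kappa$,*

$$\begin{aligned}
\frac{g(t)}{\omega'(t)\,\omega(t-\mu)}&=P_tf(t)+Q_tf(t+\mu),\\
\frac{g(t+\mu)}{\omega'(t)\,\omega(t+\mu)}&=Q_tf(t)+R_tf(t+\mu).
\end{aligned}\tag{6}$$

*The polynomial $g$ is unique and depends linearly on $f$.*

*Proof.* The polynomial $\Omega(x)=\omega(x)\omega(x-\mu)$ has the $2N$ simple zeros $t$ and $t+\mu$. The denominators in (6) are the values of $\Omega'$ there. Call the right-hand sides $m_z$, where $z$ runs over these zeros.

Then $f$ is a Jacobi field if and only if $\sum_z m_zz^j=0$ for $0\le j\le N-2$. Equivalently, $\sum_z m_z/(x-z)=O(x^{-N})$ at infinity. This sum equals $g/\Omega$, where $g$ is the unique element of $\mathcal P_{2N-1}$ with $g(z)=m_z\Omega'(z)$. The decay condition says that $\deg g\le N$. ∎

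### 3.2. Upper Bounds

**Theorem 3.3 (The regular case).** *Assume (H). If $F_{vw}\ne0$ along $y$ for every $t\in\mathbb T^\kappa$, then the nullity at $y$ is at most $\sqrt{4N+1}$.*

*Proof.* Let $\mathbf f=(f_1,\dots,f_k)$ be a basis of the Jacobi fields, and let $\mathbf g=(g_1,\dots,g_k)$ be given by Lemma 3.2. Since $Q_t\ne0$, system (6) expresses $f(t+\mu)$ and $g(t+\mu)$ linearly in terms of $f(t)$ and $g(t)$. Interpolating the coefficients at $t=0,\dots,N-1$, we obtain a $2\times2$ polynomial matrix $T(x)$ with

$$\begin{pmatrix}\mathbf f^{[1]}\\ \mathbf g^{[1]}\end{pmatrix}\equiv T\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}\pmod\omega. \tag{7}$$

Consider the list of rows

$$\mathbf f^{[0]},\ \mathbf g^{[0]},\ \mathbf f^{[1]},\ \mathbf g^{[1]},\ \dots$$

over the field $\mathbb R(x)$. They span $\mathbb R(x)^k$, because $W(f_1,\dots,f_k)\ne0$. Keep a row when it is not in the span of its predecessors.

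If $\mathbf f^{[l]}$ is discarded, then shifting the linear relation by $\mu$ shows that $\mathbf f^{[l+1]}$ is discarded. The same holds for $\mathbf g$. The rows kept are therefore

$$\mathbf f^{[0]},\dots,\mathbf f^{[p-1]}\quad\text{and}\quad\mathbf g^{[0]},\dots,\mathbf g^{[q-1]},\qquad p+q=k.$$

Their determinant $D$ is a nonzero polynomial. Laplace expansion along the $\mathbf f$-rows and (2) give

$$\deg D\le p(N-1-p)+q(N+1-q).$$

Take a kept row with index $l\ge1$. By the shift of (7), it is a combination of $\mathbf f^{[l-1]}$ and $\mathbf g^{[l-1]}$, plus a polynomial row divisible by $\omega^{[l-1]}$. The rows $\mathbf f^{[l-1]}$ and $\mathbf g^{[l-1]}$, whether kept or not, lie in the span of the kept rows with index less than $l$. Replacing every kept row with $l\ge1$ by its divisible part is thus a unitriangular operation over $\mathbb R(x)$, and leaves $D$ unchanged.

At least $k-2$ rows are replaced, so $\deg D\ge(k-2)N$. Comparing the two bounds, we find $p(p+1)+q(q-1)\le2N$. Finally,

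$$k^2\le2\big(p+\tfrac12\big)^2+2\big(q-\tfrac12\big)^2\le4N+1.\qquad∎$$

Call a space $K$ of real or complex polynomials of degree at most $N-2$ *linked* if, for each $t\in\mathbb T^\kappa$, the forms $f\mapsto f(t)$ and $f\mapsto f(t+\mu)$ are linearly dependent on $K$.

**Lemma 3.4.** *Let $K$ be linked, of dimension $k\ge1$. Let $S$ be the set of $t\in\mathbb T^\kappa$ at which all elements of $K$ vanish. Then $\omega^{[0]}\cdots\omega^{[k-2]}$ divides $W(K)$, and*

$$k(k+1)+|S|\le N.$$

*Proof.* Put $\omega_S=\prod_{t\in S}(x-t)$, and write a basis of $K$ as $\omega_S\mathbf f$. For $t\in\mathbb T^\kappa\setminus S$, the row $\mathbf f(t+\mu)$ is a multiple of $\mathbf f(t)$, because $\omega_S(t+\mu)\ne0$. Hence $\mathbf f^{[1]}\equiv m\mathbf f$ modulo $\omega/\omega_S$ for some polynomial $m$.

Row operations now show that $\prod_{l=0}^{k-2}(\omega/\omega_S)^{[l]}$ divides $W(\mathbf f)$. Therefore $\omega_S^{[k-1]}\omega^{[0]}\cdots\omega^{[k-2]}$ divides $W(K)$. By (2), $(k-1)N+|S|\le k(N-1-k)$, which is the stated inequality. ∎

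**Theorem 3.5 (The convex case).** *Assume (H). If, for every $t\in\mathbb T^\kappa$, the Hessian of $F$ in $(v,w)$ along $y$ is nonzero and positive semidefinite, then the nullity at $y$ is at most $d(N)$.*

*Proof.* All terms of (5) are nonnegative, so each vanishes on every Jacobi field. The zeros of a nonzero positive semidefinite binary form lie on a line. The Jacobi fields thus form a linked space, and Lemma 3.4 applies. ∎

**Corollary 1.** *Assume (H). Let each $F(t,\cdot,\cdot)$ be convex, with a Hessian that is nowhere the zero matrix. Then the extremals of (P), if any exist, form a convex set of dimension at most $d(N)$.*

*Proof.* The functional is convex, so its extremals are its global minimizers. At a relative interior point of this convex set, every direction of its affine hull is a Jacobi field. ∎

**Remark 2.** For fixed $\alpha$ and $N$, Theorem 3.5 remains true for all but finitely many $\beta\in(0,1]$. Consider the pairs $(\beta,K)$, where $\beta\in\mathbb C$ and $K\subset\mathcal V\otimes\mathbb C$ has dimension $d(N)+1$, such that $v_t,w_t$ are dependent on $K$ for every $t$. They form a Zariski closed set. Since Grassmannians are projective, its projection to the $\beta$-line is Zariski closed. By Lemma 3.4 the projection omits $\alpha$, so it is finite.

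### 3.3. Sharpness

The roots of $\omega$ are one unit apart, while the step of the Casoratian is $\mu<1$. This is what allows us to use Theorem 2.2 for every $\alpha\in(0,1)$.

**Lemma 3.6.** *Let $d\ge2$ and $N\ge d(d+1)$. There are real polynomials $h_1,\dots,h_d$, of degrees $d+1\le n_1<\dots<n_d$, with $W(h_1,\dots,h_d)=\omega$.*

*Proof.* Put $n_i=d+i$ for $i<d$, and $n_d=2d+N-d(d+1)$. Then $\sum n_i-\binom d2=N$. Consider the $d$-dimensional spaces of complex polynomials having a basis of degrees at most $n_1,\dots,n_d$, respectively. They form a projective Schubert variety of dimension $N$.

The Casoratian is linear in the Plücker coordinates. So its vanishing at $0,\dots,N-1$ defines $N$ hyperplanes, and these have a common point $V$ on the variety. By (1), the Casoratian of $V$ is nonzero and has degree at most $N$. Hence $W(V)=\omega$, and the degrees in $V$ are exactly the $n_i$. Theorem 2.2 gives a real basis, which we put in echelon form and rescale. ∎

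Fix such polynomials, and let $V$ be their real span. For $t\in\mathbb T^\kappa$, consider the rows $\mathbf h(t+l\mu)$, where $\mathbf h=(h_1,\dots,h_d)$. We have $\omega(t)=0$ and $\omega(t\pm\mu)\ne0$. So the rows with $l=0,\dots,d-1$ are dependent, while those with $l=0,\dots,d-2$, and those with $l=1,\dots,d-1$, are independent. There is therefore a linear form

$$\xi_t(h)=h\big(t+(d-1)\mu\big)+\sum_{l=0}^{d-2}\kappa_{t,l}\,h(t+l\mu),\qquad \kappa_{t,0}\neq0,$$

that vanishes on $V$. Put

$$\theta_t=(-1)^d\kappa_{t,0},\qquad \ell_t(f)=\theta_tf(t)+f(t+\mu).$$

**Lemma 3.7.** *Let $p_1,\dots,p_{d-2}\in V$, and let $h$ be any polynomial. Put*

$$f_h=W(p_1,\dots,p_{d-2},h),\qquad g_h=W(h_1,\dots,h_d,h)^{[-1]},\qquad \tau_t=W(p_1,\dots,p_{d-2})(t+\mu).$$

*Then, for $t\in\mathbb T^\kappa$,*

$$\ell_t(f_h)=\tau_t\,\xi_t(h),\qquad g_h(t)=\omega(t-\mu)\,\xi_t(h),\qquad \theta_t\,g_h(t+\mu)=\omega(t+\mu)\,\xi_t(h). \tag{8}$$

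*Proof.* Form the determinant obtained by applying to $p_1,\dots,p_{d-2},h$ the evaluations at $t+\mu,\dots,t+(d-2)\mu$, followed by $\xi_t$. By linearity in the last row, it equals $f_h(t+\mu)+(-1)^{d-2}\kappa_{t,0}f_h(t)=\ell_t(f_h)$. That row is $(0,\dots,0,\xi_t(h))$, so the determinant also equals $\tau_t\xi_t(h)$.

In the determinant $g_h(t)$, replace the last row by the values of $\xi_t$. This does not change it, and expansion along that row gives the second identity.

In $g_h(t+\mu)$, replace the first row by the values of $\xi_t$. This multiplies the determinant by $\kappa_{t,0}$, and the result is $(-1)^d\xi_t(h)\,\omega(t+\mu)$. ∎

For a $d$-dimensional space $U$ of polynomials, let $U^\vee$ be the span of the Casoratians of $d-1$ elements of $U$.

**Theorem 3.8 (Attainment of the bounds).** *Let $0<\alpha=\beta<1$, $A=B=0$ and $d=d(N)$.*

*(i) There are nonzero numbers $a_t,b_t$ such that, for $L=(a_tv+b_tw)^2$, the minimizers of (P) form a linear space of dimension $d$.*

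*(ii) If $N\ge6$, there are nonzero numbers $a_t,b_t,\pi_t$ such that, for $L=\pi_t(a_tv+b_tw)^2$, the nullity at the extremal $y=0$ is at least $2d+1$.*

*Proof.* (i) If $d=1$, take $\ell_t(f)=f(t+\mu)-f(t)$. These forms vanish on the constants.

If $d\ge2$, take the forms $\ell_t$ constructed above. By (1), the Casoratian of the $h_j$ with $j\ne i$ has degree $N+d-1-n_i\le N-2$. These degrees are distinct, so $V^\vee$ is a $d$-dimensional subspace of $\mathcal P_{N-2}$. The first identity in (8), with $h\in V$, shows that every $\ell_t$ vanishes on $V^\vee$.

In both cases (4) gives $\ell_t(f)=a_tv_t+b_tw_t$ with $a_tb_t\ne0$. The functional $\sum_t\ell_t(f)^2$ is nonnegative and vanishes on a space of dimension $d$. By Theorem 3.5 it vanishes nowhere else.

(ii) Now $d\ge2$. The rows $\mathbf h(t+l\mu)$ with $1\le l\le d-2$ are independent. So each $\tau_t$ is a nonzero polynomial function of $(p_1,\dots,p_{d-2})\in V^{d-2}$. Choose the $p_i$ so that all $\tau_t\ne0$, and put

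$$\pi_t=\frac1{\theta_t\,\tau_t\,\omega'(t)}.$$

Up to a factor $2$, the second variation is $\sum_t\pi_t\ell_t(f)^2$. The right-hand sides of (6) for this form are $\pi_t\theta_t\ell_t(f)$ and $\pi_t\ell_t(f)$. By (8), the pair $(f_h,g_h)$ satisfies (6) for every $h$.

For $h\in\mathcal P_d$, formula (1) and multilinearity give

$$\deg f_h\le N+2d-1-n_1-n_2\le N-4,\qquad \deg g_h\le N.$$

Thus $f_h$ is a Jacobi field. Moreover $g_h\ne0$ when $0\ne h\in\mathcal P_d$, because $V\cap\mathcal P_d=\{0\}$.

Consider the linear map $f\mapsto g$ of Lemma 3.2 on the Jacobi fields. Its rank is at least $d+1$, and its kernel contains $V^\vee$. Hence the nullity is at least $2d+1$. ∎

The Lagrangians in (ii) satisfy $L_{vw}\ne0$. We do not claim that $y=0$ minimizes them. Together with Theorem 3.3, they show that the largest nullity in the regular case is exactly $2d+1$ when $d\ge2$ and $d(d+1)\le N<(d+1)^2$. For the other $N\ge6$ it is $2d+1$ or $2d+2$.

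On the shortest interval that allows dimension $d$, the optimal Lagrangians can be counted.

**Theorem 3.9 (The number of optimal Lagrangians).** *Let $0<\alpha=\beta<1$, $A=B=0$, $d\ge2$ and $N=d(d+1)$. Consider the Lagrangians $(a_tv+b_tw)^2$ with real $(a_t,b_t)\ne(0,0)$, up to rescaling each pair. Exactly*

$$\nu_d=N!\,\prod_{i=0}^{d-1}\frac{i!}{(d+1+i)!}$$

*of them have a $d$-dimensional space of minimizers.*

*Proof.* If $K$ is linked and has dimension $d$, then $S=\emptyset$ in Lemma 3.4. So $K$ determines each pair $(a_t,b_t)$ up to scale. By Theorem 3.5, the pairs determine $K$. We must therefore count the real linked spaces of dimension $d$.

Call two spaces *proportional* if one is the other multiplied by a rational function $r$. The operation $\vee$ preserves proportionality. Proportional $d$-dimensional spaces with the same Casoratian are equal: the product $r^{[0]}\cdots r^{[d-1]}$ is then constant, so $r$ is periodic and hence constant.

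We claim that, for every $d$-dimensional space $U$,

$$W(U^\vee)=W(U)^{[0]}\cdots W(U)^{[d-2]},\qquad U^{\vee\vee}\text{ is proportional to }U^{[d-2]}. \tag{9}$$

Let $\mathbf u$ be a basis of $U$. Let $\mathbf z$ be the vector of signed maximal minors of the rows $\mathbf u^{[0]},\dots,\mathbf u^{[d-2]}$, so that its entries span $U^\vee$. For $0\le i,j\le d-1$, the scalar product $\mathbf z^{[i]}\cdot\mathbf u^{[d-1+j]}$ vanishes when $j<i$, and equals $W(\mathbf u)^{[i]}$ when $j=i$. Taking determinants gives $\dim U^\vee=d$ and the first assertion. The second follows because $\mathbf u^{[d-2]}$ is orthogonal to the independent rows $\mathbf z^{[0]},\dots,\mathbf z^{[d-2]}$.

Let $V\subset\mathcal P_{2d}$ have dimension $d$ and satisfy $W(V)=\omega$. By (1) its degrees are $d+1,\dots,2d$, so $V^\vee$ is linked by the proof of Theorem 3.8(i). By (9), the map $V\mapsto V^\vee$ is injective.

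To see that it is onto, let $K$ be real and linked, of dimension $d$. Lemma 3.4 and (2) give $W(K)=\omega^{[0]}\cdots\omega^{[d-2]}$. Applying the lemma to the hyperplanes of $K$, we see that $\omega^{[0]}\cdots\omega^{[d-3]}$ divides every element of $K^\vee$. The quotients have degree at most

$$(d-1)(N-d)-(d-2)N=2d.$$

Write the space of quotients as $V^{[d-2]}$. By (9),

$$W(V)^{[d-2]}\prod_{j=0}^{d-1}\prod_{l=0}^{d-3}\omega^{[j+l]}=\prod_{j=0}^{d-2}\prod_{l=0}^{d-2}\omega^{[j+l]},$$

so $W(V)=\omega$. Again by (9), $V^\vee$ and $K$ are proportional and have the same Casoratian. Hence $K=V^\vee$.

It remains to count the spaces $V$. The Casoratian maps the Grassmannian of $d$-planes in $\mathcal P_{2d}\otimes\mathbb C$, which has dimension $N$, to $\mathbb P^N$. It is a linear projection of the Plücker embedding without base points. It is therefore finite, of degree equal to the degree $\nu_d$ of the Grassmannian [10, Section 14.7]. By Theorem 2.2, its fibres over all real points near $\omega$ are real.

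This forces the fibre over $\omega$ to be simple, by a known principle (cf. [17]) whose proof we include. Take real local coordinates $z$ centred at $V$ and $\zeta$ centred at $\omega$, and write the map as $\zeta=\Phi(z)$. Let $E(\zeta)$ be the sum of $\sum_i z_i^2$ over the preimages of $\zeta$ near $0$, counted with multiplicity. This function is holomorphic, vanishes at $0$, and is nonnegative for real $\zeta$. So $E(\zeta)=O(|\zeta|^2)$ for real $\zeta$. For small real $z$ we obtain

$$|z|^2\le E(\Phi(z))\le C|\Phi(z)|^2,$$

and $\Phi'(0)$ is invertible. The fibre thus consists of $\nu_d$ distinct real spaces. ∎

### 3.4. Arbitrary Orders

If quadratic dependence on $u$ is allowed, nullity of order $\sqrt N$ occurs for every $\beta$, and with strict convexity in the differences. The last step of the proof is a transversality argument in the manner of Colin de Verdière [7].

**Theorem 3.10.** *Let $0<\alpha<1$, $0<\beta\le1$, $A=B=0$, $k\ge2$ and $N\ge3+3k(k-1)/2$. There is a Lagrangian, quadratic in $(u,v,w)$, for which the minimizers of (P) form a linear space of dimension $k$. It can be chosen with either of the following properties, valid for every $t$:*

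*(i) its Hessian in $(v,w)$ is positive definite, and $L_{vw}\ne0$;*

*(ii) it does not depend on $w$, $L_{vv}>0$, and $L_{uv}+L_{vv}\neq0$.*

*In particular, $k=\lfloor\sqrt{2N/3}\rfloor$ is possible for $N\ge6$.*

*Proof.* Put $s_1=1$, $s_{i+1}=s_i+k-i$, and $M=s_k=1+k(k-1)/2$. Then $N\ge3M$. Let $G$ be the set of $t\in\{0,\dots,N-2\}$ such that $t+1$ is none of the $s_i$. Put

$$m_t=v_t-u_t=\sum_{s\le t}c_{t+1-s}\eta(s),\qquad K_\delta=\{\eta\in\mathcal V: u_t=\delta m_t\ \text{for all }t\in G\}.$$

The values $\eta(s_1),\dots,\eta(s_k)$ are coordinates on $K_\delta$. The other values of $\eta$ depend polynomially on these coordinates and on $\delta$.

We claim that the squares $m_t^2$, $M\le t\le N-2$, span all quadratic forms on $K_0$. Otherwise there is a nonzero symmetric matrix $X$ with

$$\sum_{i,j}X_{ij}\,c_{t+1-s_i}c_{t+1-s_j}=0$$

for at least $2M-1$ values of $t$. Use the polynomials $\phi_s$ with the present value of $M$. By Lemma 3.1, the polynomial $\sum X_{ij}\phi_{s_i}\phi_{s_j}\in\mathcal P_{2M-2}$ has $2M-1$ zeros, so it vanishes identically.

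Let $i$ be the first index of a nonzero row of $X$. Necessarily $i<k$. For $s_i-1\le t\le s_{i+1}-2$, the point $t+\mu$ is a zero of every $\phi_{s_j}$ with $j>i$, but not of $\phi_{s_i}$. Evaluating there, and then differentiating, we get

$$X_{ii}=0,\qquad \sum_{j>i}X_{ij}\,\phi'_{s_j}(t+\mu)=0.$$

For $s\ge t+2$ the zero of $\phi_s$ at $t+\mu$ is simple, and differentiation of (3) gives

$$\frac{\phi'_{s+1}(t+\mu)}{\phi'_s(t+\mu)}=\frac{s-t-1}{s-t+\alpha}.$$

The integrals $\int_0^1z^{s-t-2}(1-z)^\alpha\,dz$ have the same consecutive ratios. Therefore $r(z)=\sum_{j>i}X_{ij}z^{s_j-s_{i+1}}$ satisfies

$$\int_0^1z^l\,r(z)(1-z)^\alpha\,dz=0,\qquad l=0,\dots,k-i-1.$$

If $r\neq0$, it has at least $k-i$ sign changes in $(0,1)$. But $r$ has at most $k-i$ terms, so Descartes' rule allows at most $k-i-1$ positive zeros. Hence $r=0$, and row $i$ of $X$ vanishes. This contradiction proves the claim.

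Spanning is an open condition. We may thus fix a small $\delta>0$ such that the forms $u_t^2=\delta^2m_t^2$, $t\in G$, span all quadratic forms on $K_\delta$. Put $\Lambda=v^2+vw+w^2$ in case (i), and $\Lambda=v^2$ in case (ii). Consider

$$L=\mathbf 1_G(t)\big((1+\delta)u-\delta v\big)^2+\varepsilon\Lambda+q_tu^2 .$$

For $\varepsilon=0$ and $q=0$, the functional is positive semidefinite with kernel $K_\delta$. For small $(\varepsilon,q)$ it remains positive definite on a fixed complement of $K_\delta$. Let $\Sigma(\varepsilon,q)$ be the Schur complement of that block, which is a quadratic form on $K_\delta$.

The map $\Sigma$ is smooth and vanishes at the origin. Its derivative there with respect to $q$ is $q\mapsto\sum q_tu_t^2|_{K_\delta}$, which is onto. By the implicit function theorem, for every small $\varepsilon\in(0,\delta)$ there is a small $q$ with $\Sigma(\varepsilon,q)=0$. The functional is then positive semidefinite with a kernel of dimension $k$.

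Property (i) is immediate. In case (ii), $L_{vv}\ge2\varepsilon$ and $L_{uv}+L_{vv}=2\varepsilon-2\delta\mathbf 1_G(t)\ne0$. ∎

For $\alpha=1$, the condition $L_{uv}+L_{vv}\neq0$ in (ii) is the one that forces nullity at most one.

## 4. Examples

**Example 1.** Let $\alpha=\beta=1/2$ and $N=6$. In this case Lemma 3.6 can be checked by hand. Put $Y=4x-11$ and $Z=Y(Y+2)$. The shift by $\mu$ becomes $Y\mapsto Y+2$, and at $x=0,\dots,5$ the values of $Z$ are $99,35,3,3,35,99$. For $h_1=Y^3+pY$ and $h_2=Y^4+qY^2+r$ we find

$$\tfrac12W(h_1,h_2)=Z^3+(3p-q)Z^2+(4p+pq-3r)Z-r(p+4).$$

This equals $(Z-3)(Z-35)(Z-99)$, a multiple of $\omega$, exactly when

$$q=3p+137,\qquad r=p^2+47p-1289,\qquad p^3+51p^2-1101p-15551=0.$$

The cubic has a root in each of $(-65,-64)$, $(-11,-10)$ and $(23,24)$. Since $V^\vee=V$ for $d=2$, these roots give three of the five planes of minimizers counted in Theorem 3.9.

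For the same $N$, Theorem 3.8(ii) gives nullity $5=N-1$. The second variation then vanishes identically, although $L_{vw}\ne0$ at every point. By Theorem 3.3 this cannot happen under (H) for $N\ge7$.

Table 1 lists the first values. They hold under (H) for every $\alpha\in(0,1)$.

| $N$ | Largest nullity, regular case | Largest nullity, convex case | $\nu_d$ |
|---|---|---|---|
| 6 | 5 | 2 | 5 |
| 12 | 7 | 3 | 462 |
| 20 | 9 | 4 | 1662804 |

*Table 1. Exact values given by Theorems 3.3, 3.5, 3.8 and 3.9.*

**Example 2.** The Legendre condition of [3] tests $\mathcal J$ on variations with one nonzero value. It is natural to strengthen it by allowing $m$ nonzero values, where $1\le m\le N-2$. Suppose that $\mathcal J$ is strictly positive on all such nonzero variations.

At integer order, $\mathcal J$ then has at most $(N-1)/(m+1)$ negative eigenvalues. Indeed, deleting the indices divisible by $m+1$ leaves a positive definite block diagonal matrix. In general, interlacing gives only the bound $N-1-m$. We show that this trivial bound is attained for every $\alpha=\beta\in(0,1)$.

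The polynomials $\phi_1,\dots,\phi_{N-1}$ are independent. So there are real $z_1,\dots,z_m$ for which all $m\times m$ minors of $(\phi_s(z_i))$ are nonzero. The form $\sum_i f(z_i)^2$ is then positive on every nonzero variation with at most $m$ nonzero values, and it has nullity $N-1-m$.

Since $\deg f^2<2N$, Lagrange interpolation at the points $t$ and $t+\mu$, together with (4), gives

$$\sum_{i=1}^mf(z_i)^2=\sum_{t=0}^{N-1}\big(p_tv_t^2+q_tw_t^2\big)$$

for suitable real $p_t,q_t$. Hence, for small $\varepsilon>0$, the Lagrangian $(p_t-\varepsilon)v^2+q_tw^2$ passes all $m$-point tests strictly, and its second variation has exactly $N-1-m$ negative eigenvalues.

The choice $\varepsilon=0$, $m=1$ gives a global minimizer that satisfies the strict Legendre condition and has nullity $N-2$. So the strict Legendre condition cannot replace the hypothesis of Theorem 3.3 or that of Theorem 3.5.

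## 5. Conclusion

The necessary conditions of [3] cannot be supplemented by a Jacobi theorem with bounded multiplicity. For every $\alpha\in(0,1)$, the second variation can leave a number of directions of order $\sqrt N$ undecided (Theorems 3.8 and 3.10). Under (H), the largest number is $d(N)$ in the convex case. In the regular case with $N\ge6$ it is $2d(N)+1$ or $2d(N)+2$.

Two questions remain. First, for $(d+1)^2\le N<(d+1)(d+2)$ we have not decided whether the value $2d+2$ occurs in the regular case. Second, our upper bounds use the fact that $v_t$ and $w_t$ are values of one polynomial, and this representation does not extend to $u_t$. We do not know whether the nullity is $O(\sqrt N)$ for all Lagrangians with property (i) or (ii) of Theorem 3.10.
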